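# A Card-Dealing Proof of Exactness for Robust Optimization of Sums of Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardestani-Jaafari and Delage (2016) bound the worst case of a sum of convex piecewise linear functions over a budgeted uncertainty set by a linear program. They prove that the bound is exact in three cases: the budget is one; the set is a box and the terms depend on partial sums of one weighted sequence of perturbations; or the budget is an integer and each term depends on its own perturbation. Their proof uses two total unimodularity arguments and a theorem on the optimality of affine policies. We give a short, self-contained proof in which one construction serves all three cases. After clearing denominators, we read a fractional solution as a deck of cards and deal the cards in turn. Each hand is a feasible scenario, and in each of the three cases the average hand costs at least the bound. The only fact needed from linear programming is that a nonempty polytope defined by integer data has a rational optimal vertex.

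*Keywords:* robust optimization; piecewise linear; linear programming relaxation; budgeted uncertainty; systematic sampling; inventory problem.

## 1. Introduction

The budgeted uncertainty set of Bertsimas and Sim (2004) is popular because a robust linear constraint over this set remains linear. Inventory models fall outside that setting, since holding and shortage costs are convex in the demand. They lead to problems of the form

$$\underset{\mathbf x\in\mathcal X}{\text{minimize}}\ \max_{\boldsymbol\zeta\in\mathcal Z(\Gamma)}\ \sum_{i=1}^N\max_{1\le k\le K}\{\mathbf c_{i,k}(\mathbf x)^T\boldsymbol\zeta+d_{i,k}(\mathbf x)\},\tag{1}$$

where $\mathbf c_{i,k}$ and $d_{i,k}$ are affine in the decision $\mathbf x$, and

$$\mathcal Z(\Gamma):=\{\boldsymbol\zeta\in\mathbb R^m\mid \|\boldsymbol\zeta\|_\infty\le1,\ \|\boldsymbol\zeta\|_1\le\Gamma\},\qquad 0\le\Gamma\le m.$$

Ardestani-Jaafari and Delage (2016) write the inner maximization as a mixed-integer linear program (MILP) and replace it with its fractional relaxation. Their main theorem (Proposition 3 and Corollary 1 of that paper) gives three conditions under which nothing is lost. The present paper makes two contributions.

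1. We prove that theorem in full from one counting lemma. The lemma turns a fractional solution into a list of scenarios, by the same rule under all three conditions. Each condition then needs only a short comparison of two matrices.

2. The proof applies unchanged to slightly wider conditions. On the box, each term may depend on its own linear form, provided that no perturbation has coefficients of opposite signs in two forms. With an integer budget, several single-perturbation terms may share a perturbation. Under each condition, the proof also gives a formula for a worst-case scenario.

Section 2 discusses the existing proofs and the origins of our ingredients, and §3 fixes notation. Section 4 states and proves the theorem. Section 5 recovers its newsvendor and inventory applications, and §6 concludes.

## 2. Background and Prior Work

Gorissen and den Hertog (2013) survey methods for problem (1), including the affine decision rules of Ben-Tal et al. (2004). Ardestani-Jaafari and Delage (2016) show that their relaxation amounts to using such rules after splitting $\boldsymbol\zeta$ into positive and negative parts. They prove exactness by three separate arguments. For a unit budget, they rewrite the constraints as a totally unimodular system. For an integer budget, they project onto a second totally unimodular system and lift its vertices back. For the box, they dualize and invoke Theorem 3.1 of Bertsimas et al. (2010), whose geometric proof carries the difficulty of that case.

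The shortest alternative we know can be assembled from results on concave envelopes. One first expresses the relaxation through the envelopes of the individual terms. With a unit budget, the lifted uncertainty set is a simplex, so interpolation applies as in Bertsimas and Goyal (2012); see also Leclère (2026). With separable terms, one combines interpolation with the integrality of the budget polytope. On the box, one checks that the terms are supermodular and uses the theorem that their envelopes are Lovász extensions, which are all affine on the simplices of one triangulation (Lovász 1983, Tawarmalani et al. 2013). Iancu et al. (2013) brought this last tool to robust optimization, and theirs is the closest earlier work on the box case.

Our proof needs no envelopes, supermodularity, triangulation or prior integrality result. Its ingredients are classical:

- The dealing rule is the wrap-around rule of McNaughton (1959), or equivalently the systematic sampling of Madow (1949).
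- Expanding a rational fractional solution into matrices whose columns agree up to order is a device from constraint satisfaction (see Kolmogorov et al. 2015).
- The advantage of sorted columns is an instance of the rearrangement inequality (Hardy et al. 1934). It is the finite form of the extremality of comonotone sums (Meilijson and Nádas 1979), which also underlies the Lovász extension.

Leclère (2026) likewise studies exactness by comparing fractional solutions with mixtures of single scenarios. What we add is the observation that one explicit mixture settles all three conditions. The rule that respects an integer budget also sorts the columns when the budget is full.

## 3. Notation

We write $\mathbf e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones. Inequalities between vectors hold componentwise, and a statement containing $\pm$ stands for both choices of sign. When $\mathbf x$ is fixed, we drop it and write

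$$h_i(\boldsymbol\zeta):=\max_k\{\mathbf c_{i,k}^T\boldsymbol\zeta+d_{i,k}\},\qquad H:=\sum_{i=1}^N h_i,\qquad v^*:=\max_{\boldsymbol\zeta\in\mathcal Z(\Gamma)}H(\boldsymbol\zeta).$$

## 4. Exactness of the Mixed-Integer Linear Programming Based Approximation

### 4.1. Linear Programming Approximation Model

For the budgeted set, problem (4) of Ardestani-Jaafari and Delage (2016) reads

$$\underset{\mathbf z,\boldsymbol\zeta^\pm,\boldsymbol\Delta^\pm}{\text{maximize}}\quad\sum_{i=1}^N\sum_{k=1}^K\{\mathbf c_{i,k}^T(\boldsymbol\Delta^+_{i,k}-\boldsymbol\Delta^-_{i,k})+d_{i,k}z_{i,k}\}\tag{2a}$$

subject to

$$\boldsymbol\zeta^\pm\ge0,\qquad\boldsymbol\zeta^++\boldsymbol\zeta^-\le\mathbf 1,\qquad\mathbf 1^T(\boldsymbol\zeta^++\boldsymbol\zeta^-)=\Gamma,\tag{2b}$$

$$\boldsymbol\Delta^\pm_{i,k}\ge0,\qquad\boldsymbol\Delta^+_{i,k}+\boldsymbol\Delta^-_{i,k}\le z_{i,k}\mathbf 1,\qquad\mathbf 1^T(\boldsymbol\Delta^+_{i,k}+\boldsymbol\Delta^-_{i,k})=\Gamma z_{i,k},\qquad\forall i,k,\tag{2c}$$

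$$\sum_k z_{i,k}=1,\qquad\sum_k\boldsymbol\Delta^\pm_{i,k}=\boldsymbol\zeta^\pm,\qquad\forall i,\tag{2d}$$

$$z_{i,k}\in\{0,1\},\qquad\forall i,k.\tag{2e}$$

Let $v_{\rm MILP}$ be its optimal value. Let $v_{\rm LP}$ be the optimal value of the fractional relaxation, which omits (2e). The bounds $0\le z_{i,k}\le1$ follow from (2c) and (2d).

We always have

$$v^*\le v_{\rm MILP}\le v_{\rm LP}.\tag{3}$$

To see the first inequality, split any $\boldsymbol\zeta\in\mathcal Z(\Gamma)$ into its positive and negative parts. Raise the two parts of each coordinate by equal amounts until (2b) holds, which is possible because $\Gamma\le m$. Let $\mathbf z$ select a maximizing piece of each $h_i$ at $\boldsymbol\zeta$, and set $\boldsymbol\Delta^\pm_{i,k}=z_{i,k}\boldsymbol\zeta^\pm$. This point is feasible and has value $H(\boldsymbol\zeta)$.

**Proposition 1.** *Fix $\mathbf x$ and an integer $\Gamma\in\{0,\dots,m\}$. Then $v_{\rm LP}=v_{\rm MILP}=v^*$ under each of the following conditions, in which the $\alpha_{i,k}$ are arbitrary real numbers.*

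1. *$\Gamma=1$.*
2. *$\Gamma=m$ and $\mathbf c_{i,k}=\alpha_{i,k}\mathbf g_i$ for all $i,k$, where no coordinate is positive in one of the vectors $\mathbf g_1,\dots,\mathbf g_N$ and negative in another.*
3. *For each $i$ there is an index $j(i)$ such that $\mathbf c_{i,k}=\alpha_{i,k}\mathbf e_{j(i)}$ for all $k$.*

Proposition 3 of Ardestani-Jaafari and Delage (2016) is the special case with $\mathbf g_i=\sum_{l<i}\beta_l\mathbf e_l$ in Condition 2, for arbitrary real $\beta_l$, and with $j(i)=i$ in Condition 3. We prove Proposition 1 in §4.3, after recording its consequence for problem (1).

**Corollary 1.** *Let $\Gamma\in\{0,\dots,m\}$, and suppose that every $\mathbf x\in\mathcal X$ satisfies one of the conditions of Proposition 1. Then problem (1) has the same optimal value and the same optimal decisions $\mathbf x$ as*

$$\begin{aligned}
\underset{\mathbf x\in\mathcal X,\ \boldsymbol\delta\ge0,\ \boldsymbol\psi\ge0,\ \nu,\boldsymbol\gamma,\boldsymbol\theta,\boldsymbol\lambda^\pm}{\text{minimize}}\quad&\mathbf 1^T\boldsymbol\delta+\Gamma\nu+\mathbf 1^T\boldsymbol\gamma\\
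\text{subject to}\quad&\boldsymbol\delta+\nu\mathbf 1\ge\textstyle\sum_i\boldsymbol\lambda_i^\pm,\\
&\gamma_i\ge\mathbf 1^T\boldsymbol\psi_{i,k}+\Gamma\theta_{i,k}+d_{i,k}(\mathbf x),\qquad\forall i,k,\\
&\boldsymbol\psi_{i,k}+\theta_{i,k}\mathbf 1+\boldsymbol\lambda_i^\pm\ge\pm\mathbf c_{i,k}(\mathbf x),\qquad\forall i,k.
\end{aligned}\tag{4}$$

**Proof of Corollary 1.** For fixed $\mathbf x$, problem (4) is the linear programming dual of the relaxation. The multipliers are $(\boldsymbol\delta,\nu)$ for (2b), $(\boldsymbol\psi,\boldsymbol\theta)$ for (2c) and $(\boldsymbol\gamma,\boldsymbol\lambda^\pm)$ for (2d). The relaxation is feasible and bounded, so the dual attains the value $v_{\rm LP}=v^*$. □

### 4.2. Dealing Cards

**Lemma 1.** *Let $L\ge1$ and $\Gamma$ be integers. Let $\mathbf a^+,\mathbf a^-\in\mathbb Z^m$ be nonnegative, with $\mathbf a^++\mathbf a^-\le L\mathbf 1$ and $\mathbf 1^T(\mathbf a^++\mathbf a^-)=\Gamma L$. There is an $L\times m$ matrix $D(L,\mathbf a^+,\mathbf a^-)$ with entries in $\{-1,0,1\}$ such that:*

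*(a) column $j$ has $a_j^+$ entries $+1$ and $a_j^-$ entries $-1$;*

*(b) every row has exactly $\Gamma$ nonzero entries;*

*(c) if $\Gamma=m$, every column is nonincreasing from top to bottom.*

**Proof of Lemma 1.** Form a deck with $a_1^+$ cards marked $1^+$, then $a_1^-$ cards marked $1^-$, then $a_2^+$ cards marked $2^+$, and so on. Deal the $\Gamma L$ cards in turn to $L$ players, so that each receives $\Gamma$ cards. The cards numbered $j$ are consecutive and there are at most $L$ of them, so no player receives two.

Set entry $(r,j)$ to $\pm1$ if player $r$ holds a card $j^\pm$, and to $0$ otherwise. This gives (a) and (b). If $\Gamma=m$, then $a_j^++a_j^-=L$ for every $j$. The cards numbered $j$ then make up exactly round $j$ of the deal, with the positive cards first, which gives (c). □

For example, with $L=4$ and $\Gamma=2$, the deck $1^+\,1^+\,1^-\,2^+\,2^-\,3^+\,3^+\,3^+$ gives the rows $(1,-1,0)$, $(1,0,1)$, $(-1,0,1)$ and $(0,1,1)$.

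### 4.3. Proof of Proposition 1

By (3), it suffices to show that $v_{\rm LP}\le v^*$.

Under Condition 2, we first number the pieces so that $\alpha_{i,1}\ge\dots\ge\alpha_{i,K}$ for each $i$. We also assume that every $\mathbf g_i\ge0$. This loses no generality: replacing $\zeta_j$ by $-\zeta_j$ preserves $\mathcal Z(\Gamma)$ and only exchanges the $+$ and $-$ variables of coordinate $j$ in (2).

Constraints (2b)–(2d) define a nonempty polytope with integer data, so the relaxation has a rational optimal solution. Let $M$ be a common denominator of its entries. By (2b) and (2c), Lemma 1 lets us define

$$W:=D(M,M\boldsymbol\zeta^+,M\boldsymbol\zeta^-),\qquad
W^i:=\begin{bmatrix}D(Mz_{i,1},M\boldsymbol\Delta^+_{i,1},M\boldsymbol\Delta^-_{i,1})\\ \vdots\\ D(Mz_{i,K},M\boldsymbol\Delta^+_{i,K},M\boldsymbol\Delta^-_{i,K})\end{bmatrix}.$$

A block with $z_{i,k}=0$ is omitted; in that case $\boldsymbol\Delta^\pm_{i,k}=\mathbf 0$. By (2d) and Lemma 1(a), the matrix $W^i$ has $M$ rows, and

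$$\text{each column of }W^i\text{ is a permutation of the same column of }W.\tag{5}$$

Let $\mathbf w_r$ and $\mathbf w^i_r$ be the $r$th rows of $W$ and $W^i$, and let $k(i,r)$ be the block of $W^i$ that contains row $r$. The rows of block $k$ sum to $M(\boldsymbol\Delta^+_{i,k}-\boldsymbol\Delta^-_{i,k})$, so

$$Mv_{\rm LP}=\sum_{i=1}^N S_i,\qquad\text{where}\quad S_i:=\sum_{r=1}^M\{\mathbf c_{i,k(i,r)}^T\mathbf w^i_r+d_{i,k(i,r)}\}.$$

We claim that $S_i\le\sum_r h_i(\mathbf w_r)$ for every $i$.

*Condition 1.* By Lemma 1(b), every row is of the form $\pm\mathbf e_j$. By (5), the matrices $W^i$ and $W$ therefore have the same rows up to order. Hence $S_i\le\sum_r h_i(\mathbf w^i_r)=\sum_r h_i(\mathbf w_r)$.

*Condition 2.* In $S_i$, entry $(r,j)$ of $W^i$ has weight $\alpha_{i,k(i,r)}(\mathbf g_i)_j$, which is nonincreasing in $r$. A column contributes the most when its $+1$ entries meet the largest weights and its $-1$ entries meet the smallest. By (5) and Lemma 1(c), this is the arrangement in $W$. Hence

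$$S_i\le\sum_r\{\mathbf c_{i,k(i,r)}^T\mathbf w_r+d_{i,k(i,r)}\}\le\sum_r h_i(\mathbf w_r).$$

*Condition 3.* The function $h_i$ depends only on coordinate $j(i)$. Applying (5) to that column gives $S_i\le\sum_r h_i(\mathbf w^i_r)=\sum_r h_i(\mathbf w_r)$.

This proves the claim. Every $\mathbf w_r$ lies in $\mathcal Z(\Gamma)$ by Lemma 1(b), so summing over $i$ gives

$$Mv_{\rm LP}\le\sum_{r=1}^M H(\mathbf w_r)\le Mv^*.\qquad\square\tag{6}$$

**Remark 1.** Equality holds throughout (6), so every row of $W$ is a worst-case scenario. The first row can be computed without forming $W$ or $M$. Take a rational optimal solution, with signs normalized as above under Condition 2. Let $0=s_0,s_1,\dots,s_{2m}$ be the partial sums of $\zeta_1^+,\zeta_1^-,\dots,\zeta_m^+,\zeta_m^-$. The first player receives a card of the $t$th kind exactly when $[s_{t-1},s_t)$ contains an integer. Therefore

$$(\mathbf w_1)_j=2\lceil s_{2j-1}\rceil-\lceil s_{2j-2}\rceil-\lceil s_{2j}\rceil.$$

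**Remark 2.** The sign requirement in Condition 2 cannot be dropped. Take $\Gamma=m=2$ and $H(\boldsymbol\zeta)=|\zeta_1+\zeta_2|+|\zeta_1-\zeta_2|$, a rescaling of Example 1 of Leclère (2026). Then $v^*=2$. The relaxation reaches $4$ by giving each of the four pieces weight $1/2$ at the vertex that maximizes it.

## 5. Robust Newsvendor and Inventory Problems

The two applications of Ardestani-Jaafari and Delage (2016) follow directly. In both, demand $j$ equals $\bar q_j+\hat q_j\zeta_j$, with $\hat q_j\ge0$ and $\boldsymbol\zeta\in\mathcal Z(\Gamma)$.

In the multi-item newsvendor problem, the cost of item $i$ is a maximum of affine functions of its own order quantity and its own demand.

In the multiperiod inventory problem of Bertsimas and Thiele (2006), all orders $u_1,\dots,u_m$ are fixed in advance. The stock at the end of period $t$ is

$$y_t=y_0+\sum_{j\le t}(u_j-\bar q_j-\hat q_j\zeta_j).$$

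Period $t$ costs $\max\{\eta_ty_t,-p_ty_t\}$, where $\eta_t$ and $p_t$ are the unit holding and shortage costs, plus ordering costs that do not depend on $\boldsymbol\zeta$.

**Corollary 2.** *Model (4) is exact for this newsvendor problem when $\Gamma\in\{0,\dots,m\}$, and for this inventory problem when $\Gamma=1$ or $\Gamma=m$.*

**Proof of Corollary 2.** The newsvendor problem satisfies Condition 3 with $j(i)=i$. The inventory problem satisfies Condition 1 when $\Gamma=1$. When $\Gamma=m$, it satisfies Condition 2 with $\mathbf g_t=\sum_{j\le t}\hat q_j\mathbf e_j$, $\alpha_{t,1}=-\eta_t$ and $\alpha_{t,2}=p_t$. Corollary 1 applies in each case. □

## 6. Conclusion

With an integer budget, a rational solution of the relaxation gives each term of the objective its own list of scenarios, and these lists agree column by column up to order. Dealing the common entries in turn produces one list for all the terms. Under each of the three conditions, no term loses from the exchange: the rows are only permuted, or the columns become sorted, or the term reads only one column. This accounts for the whole exactness theorem of Ardestani-Jaafari and Delage (2016). The argument does not bound the gap for the inventory problem at intermediate budgets, where the dealt columns need not be sorted.
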